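# Exact and Minimax Optimal Learning Algorithms for Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance regression (MIR), a training example is a bag of $q$ feature-vectors in $\mathbb R^d$ that carries the label of one unidentified member. Gupta and Saket [UAI 2025] gave the first efficient learner for linear regressors on random Gaussian bags. It reaches squared error $\varepsilon$ from $O(dq^2\log(q/\delta)/\varepsilon)$ bags, times factors that depend on the norm of the target and on the mean and conditioning of the Gaussian. We show that $O(q(d+\log(1/\delta)))$ bags suffice to recover the target *exactly* in polynomial time, for every unknown Gaussian. We then allow Gaussian label noise of unknown variance. For all sample sizes above the same threshold, we determine the minimax error up to absolute constants and attain it in polynomial time. Relative to supervised regression, hiding the labeled instance multiplies the error by $\Theta(1+q\eta^2+q\eta/\sqrt{\log(e+q\eta)})$, where $\eta^2$ is the fraction of the label variance due to noise. Finally, we prove that even without noise, degree-$D$ polynomial estimators need $qd/D^{O(1)}$ bags, although $d+2$ bags determine the target.

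## 1 INTRODUCTION

A learner in the PAC model [Valiant, 1984] sees iid feature-vectors with their labels and must efficiently approximate the labeling function. Privacy rules or limits of measurement often break the link between a feature-vector and its label. The learner then sees *bags* of feature-vectors, each with a single *bag-label*. This is the average of the instance-labels in learning from label proportions, and their OR in multiple instance learning [Dietterich et al., 1997].

This paper concerns *multiple instance regression* (MIR) [Ray and Page, 2001], where the bag-label is the real-valued label of one hidden *primary* instance. Chauhan et al. [2024] proved that fitting a linear regressor to arbitrary bags is NP-hard, even approximately. Gupta and Saket [2025] showed that random bags are tractable. Suppose that a bag consists of $q$ iid draws from $N(\boldsymbol\mu,\boldsymbol\Sigma)$ and that its primary instance is uniformly random. Their main theorem learns $f(\mathbf x)=\mathbf r^{\mathsf T}\mathbf x$ to squared error $\varepsilon$, with probability $1-\delta$, from

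$$
O\left(\frac{dq^2\|\mathbf r\|^2\log(q/\delta)\,(\|\boldsymbol\mu\|+1)(\|\boldsymbol\mu\|^2+\lambda_{\max}(\boldsymbol\Sigma))^3}{\lambda_{\min}^2(\boldsymbol\mu\boldsymbol\mu^{\mathsf T}+\boldsymbol\Sigma)\,\varepsilon}\right) \tag{1}
$$

bags. Ordinary noiseless regression is solved exactly from $d+1$ examples, so one may ask which factors in (1) are really caused by the bags.

**Our Contributions.** In the same model we give a polynomial time algorithm that outputs $f$ itself from $O(q(d+\log(1/\delta)))$ bags (Theorem 1.1). This removes from (1) all dependence on $\varepsilon$, $\mathbf r$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$, and makes the dependence on $q$ linear.

The method tolerates label noise. With an added refinement stage it attains the minimax error at every noise level, without being told that level (Theorems 1.2 and 1.3). The upper and lower bounds agree up to absolute constants. For noiseless labels, a lower bound against low-degree polynomials (Theorem 1.4) gives evidence that efficient algorithms need about $qd$ bags.

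**Previous Related Work.** To our knowledge, (1) is the best bound stated for this problem. One factor of $q$ in it is easy to save. Regressing the bag-label on the bag's mean vector, as in Aggregated-MIR [Wang et al., 2008], is a Gaussian linear model with error of order $\mathrm{Var}(y)\,qd/m$ on $m$ bags. This error persists for noiseless labels, because the choice of the primary instance acts as noise.

Agarwal et al. [2025] study how best to form bags for MIR. Levien [2026] analyzes EM-type iterations on Gaussian bags under a different, extremal, selection rule, with a one-step guarantee from about $dq^2(\ln q)^6$ bags. Applebaum et al. [2026] and Chen et al. [2026] obtain agnostic bounds for general hypothesis classes in related models of hidden correspondence. Those bounds decay polynomially in the sample size and do not give exact recovery.

The closest algorithmic work is on regression in which most labels are corrupted. Compton and Schramm [2026] recover a regressor exactly from a small fraction of noiseless labels, by descending along signs of residuals at several scales; see also d'Orsi et al. [2021]. In these models the label error is independent of the feature-vector. That fails in MIR, where the error $y-f(\mathbf x)$ of a non-primary instance has conditional mean $\mathbb E[f]-f(\mathbf x)$.

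### 1.1 PROBLEM DEFINITION

Let $\mathcal D=N(\boldsymbol\mu,\boldsymbol\Sigma)$ be a Gaussian on $\mathbb R^d$, let $f(\mathbf x)=r_0+\mathbf r^{\mathsf T}\mathbf x$, and let $\sigma\ge0$. The learner knows none of these.

**Bag Distribution.** A bag consists of iid vectors $\mathbf x_1,\dots,\mathbf x_q\sim\mathcal D$. Its label is $y=f(\mathbf x_J)+\xi$, where $J$ is uniform in $[q]$ and $\xi\sim N(0,\sigma^2)$, independently of each other and of the vectors. We call $\mathbf x_J$ the *primary* instance and the others *decoys*. The model of Gupta and Saket [2025] is the case $\sigma=0$.

The error of a hypothesis $h$ is $\mathrm{err}_2(\mathcal D,f,h):=\|f-h\|_{\mathcal D}^2$, where $\|g\|_{\mathcal D}^2:=\mathbb E_{\mathbf x\sim\mathcal D}[g(\mathbf x)^2]$. For a failure probability $\delta\in(0,1/2)$ we write

$$
k:=d+\log\frac1\delta,\qquad \eta:=\frac{\sigma}{\sqrt{\mathrm{Var}(y)}},\qquad \kappa:=1+q\eta^2+\frac{q\eta}{\sqrt{\log(e+q\eta)}}.
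$$

The letters $C,c$ denote positive absolute constants whose values may change between occurrences. Running times count operations on real numbers.

### 1.2 OUR RESULTS

The first theorem improves Theorem 1.1 of Gupta and Saket [2025] under the same assumptions.

**Theorem 1.1.** *Let $\sigma=0$. There is an algorithm which, given $m\ge Cq(d+\log(1/\delta))$ bags, runs in time $\mathrm{poly}(m)$ and with probability at least $1-\delta$ outputs a linear regressor $h$ with $\mathrm{err}_2(\mathcal D,f,h)=0$.*

The next two theorems give the optimal error for noisy labels.

**Theorem 1.2.** *Let $\sigma>0$. There is an algorithm which, given $m\ge Cq(d+\log(1/\delta))$ bags, with probability at least $1-\delta$ halts in time $\mathrm{poly}(m)\log(2/\eta)$ and outputs a linear regressor $h$ with*

$$
\mathrm{err}_2(\mathcal D,f,h)\le C\kappa\,\frac{\sigma^2(d+\log(1/\delta))}{m}.
$$

**Theorem 1.3.** *Let $d\ge2$, $\mathcal D=N(\mathbf 0,\mathbf I)$, $\sigma\in(0,1)$, $\delta<1/16$ and $m\ge\log(1/\delta)$. For every estimator $h$ based on $m$ bags there is a target $f(\mathbf x)=\mathbf r^{\mathsf T}\mathbf x$ with $\|\mathbf r\|^2=1-\sigma^2$ (so that $\eta=\sigma$) for which, with probability greater than $\delta$,*

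$$
\mathrm{err}_2(\mathcal D,f,h)\ge c\min\left\{\|\mathbf r\|^2,\ \kappa\,\frac{\sigma^2(d+\log(1/\delta))}{m}\right\}.
$$

The term $\|\mathbf r\|^2$ has to appear, since it is the error of the zero hypothesis.

Without noise, exhaustive search recovers a non-constant target from $d+2$ bags. Choose one instance per bag and test whether a linear regressor fits them all. If some chosen instance is a decoy, its bag-label is independent of all the chosen vectors and of the other labels, so the test fails almost surely. The last theorem indicates that efficient algorithms cannot approach this sample size.

**Theorem 1.4.** *Let $\sigma=0$, $\mathcal D=N(\mathbf 0,\mathbf I)$ and $f(\mathbf x)=\mathbf r^{\mathsf T}\mathbf x$, with $\mathbf r$ uniform on the unit sphere. Suppose that $1\le D\le q/2$ and $q\le m\le c\,qd/D^{12}$. Let each coordinate of $\hat{\mathbf r}$ be a polynomial of degree at most $D$ in the feature-vectors of $m$ bags, with coefficients that are arbitrary functions of the bag-labels. Then*

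$$
\mathbb E\|\hat{\mathbf r}-\mathbf r\|^2\ge1-\frac{Cm}{qd}.
$$

**Discussion of Our Results.** Supervised regression on $m$ examples has error of order $\sigma^2k/m$, so $\kappa$ is the statistical price of hiding the primary instance. For $q\ge3$ it has three regimes.

| Noise level | Order of $\kappa$ |
|---|---|
| $\eta\le1/q$ | $1$ |
| $1/q\le\eta\le1/\sqrt{\log q}$ | $q\eta/\sqrt{\log(e+q\eta)}$ |
| $1/\sqrt{\log q}\le\eta<1$ | $q\eta^2$ |

In PAC terms, $O(k(q+\kappa\sigma^2/\varepsilon))$ bags give error $\varepsilon$. Taking $\sigma=1/2$ in Theorem 1.3 shows that any learner which tolerates constant noise needs $\Omega(qk)$ bags, even for a small constant error.

Two limits of the lower bounds should be noted. Theorem 1.4 covers a restricted class of estimators, so it is evidence of hardness and not a bound for all polynomial time algorithms. Also, we do not determine the minimax error of inefficient estimators when $\eta$ is small and $m\ll qk$.

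### 1.3 OUR TECHNIQUES

**Theorem 1.1.** Pairing a bag-label with the instances of another bag reproduces the distribution of the decoys. Subtracting these pairs gives an unbiased estimate of any instance-level expectation. Corrections of this kind are standard in weak supervision [Busa-Fekete et al., 2023, Applebaum et al., 2026, Chen et al., 2026].

Applied to the squared loss, the correction leaves fluctuations on the scale of the labels, however good the current hypothesis is. We apply it only to quantiles and signs of residuals. These have no scale, so a fixed additive accuracy yields a fixed *relative* reduction of the error. Signs of residuals also drive the algorithm of Compton and Schramm [2026]. All our statistics are indexed by halfspaces, so one uniform bound lets us reuse the same bags in every iteration.

**Theorem 1.2.** With noise, the iteration stalls at error $q\sigma^2k/m$. To go further we down-weight large residuals with a Gaussian kernel, fit by weighted least squares, and undo the effect of the kernel exactly. This device goes back to Windham [1995].

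The kernel alone does not give the optimal rate. A bag with an unusually large or small label has few decoys that could explain that label, so it is more informative. We therefore also reweight the predictions to be nearly uniform over $L$ standard deviations, which divides the variance due to decoys by $L$. This is where the square root of the logarithm comes from.

**Theorems 1.3 and 1.4.** For the first, we bound the Fisher information through the posterior probability of the primary instance, and apply the methods of Assouad and Le Cam [Tsybakov, 2009]. For the second, we adapt the cumulant-type recursion of Schramm and Wein [2022], in the dual form of Sohn and Wein [2025], using Hermite polynomials of the decoys.

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms, $\bar{\mathbf x}:=(1,\mathbf x)$, and $\varphi,\Phi$ for the standard normal density and distribution function.

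**Normalization.** If $\mathrm{Var}(y)=0$, all labels coincide and we output that constant. If $\boldsymbol\Sigma$ is singular, the affine hull of $d+1$ sampled instances is almost surely the support of $\mathcal D$, and we work in coordinates on it. Our algorithms commute with invertible affine maps of the feature-vectors and with increasing affine maps of the labels. In the analysis we may therefore assume

$$
\mathcal D=N(\mathbf 0,\mathbf I),\qquad r_0=0,\qquad \|\mathbf r\|^2+\sigma^2=1 .
$$

Then $y\sim N(0,1)$ and $\eta=\sigma$, and $\|g\|_{\mathcal D}$ is the Euclidean norm of the coefficients of an affine function $g$.

**Standard facts.** Let $Z\sim N(a,v)$ and $z>0$. Completing the square gives

$$
\mathbb E\,e^{-Z^2/(2z)}=\sqrt{\frac z{z+v}}\;e^{-a^2/(2(z+v))}, \tag{2}
$$

and shows that the law of $Z$ reweighted by $e^{-Z^2/(2z)}$ is $N\big(\frac{za}{z+v},\frac{zv}{z+v}\big)$.

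We use three facts from Vershynin [2018, Chapter 4].

- The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$.
- The norm of a vector $\mathbf w$ is at most twice the maximum of $|\mathbf a^{\mathsf T}\mathbf w|$ over such a net. The same holds for a symmetric matrix $\mathbf M$ and $|\mathbf a^{\mathsf T}\mathbf M\mathbf a|$.
- With probability $1-\delta/10$, the empirical mean and covariance of $N\ge k$ standard Gaussian vectors in $\mathbb R^d$ are within $C\sqrt{k/N}$ of $\mathbf 0$ and $\mathbf I$.

**Lemma 2.1.** *Fix $\mathbf z_1,\dots,\mathbf z_N\in\mathbb R^{d+1}$ and $\mathbf w\in\mathbb R^N$, and let $\epsilon_i$ be iid uniform signs. For $p\ge d$, with the supremum over all open or closed halfspaces $H$,*

$$
\Big\|\sup_H\Big|\sum_i\epsilon_iw_i1_H(\mathbf z_i)\Big|\Big\|_{L^p}\le C\sqrt p\,\|\mathbf w\|.
$$

*Proof.* Halfspaces have VC dimension $d+2$. Hence their $t$-covering number in $L^2$ of any probability measure is at most $(2/t)^{Cd}$ for $t\in(0,1)$ [Vershynin, 2018, Theorem 8.3.18]. Use the measure with masses $w_i^2/\|\mathbf w\|^2$. Dudley's inequality [ibid., Theorem 8.1.3] then bounds the expected supremum by $C\sqrt d\|\mathbf w\|$. Flipping $\epsilon_i$ changes the supremum by at most $2|w_i|$. By the bounded differences inequality, its deviation from the mean has $L^p$ norm at most $C\sqrt p\|\mathbf w\|$. □

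### 2.1 INSTANCE-LEVEL AVERAGES FROM BAGS

A *batch* consists of $n$ labeled bags $(\mathbf x_{i1},\dots,\mathbf x_{iq},y_i)$ and $n$ further bags $(\mathbf x'_{i1},\dots,\mathbf x'_{iq})$ whose labels are discarded. For a scalar, vector or matrix valued function $F$, define

$$
\hat{\mathbb E}[F]:=\frac1n\sum_{i=1}^n\Big(\sum_{j=1}^qF(\mathbf x_{ij},y_i)-\sum_{j=2}^qF(\mathbf x'_{ij},y_i)\Big).
$$

By $\mathbb E[F]$ we mean the expectation over a correctly matched pair $(\mathbf x,f(\mathbf x)+\xi)$. The order within a labeled bag does not matter, so in the analysis we let $\mathbf x_{i1}$ be primary. Then

$$
\hat{\mathbb E}[F]-\mathbb E[F]=\frac1n\sum_{i}\big(F(\mathbf x_{i1},y_i)-\mathbb E[F]\big)+\frac1n\sum_{i}\sum_{j\ge2}\big(F(\mathbf x_{ij},y_i)-F(\mathbf x'_{ij},y_i)\big). \tag{3}
$$

The vectors in the second sum are iid and independent of the labels.

We put $\gamma:=\sqrt{qk/n}$ and assume $n\ge C_0qk$ for a large absolute constant $C_0$. No other constant in the proofs depends on $C_0$. Thus each quantity $C\gamma$ below is as small as we need.

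## 3 EXACT RECOVERY OF LINEAR REGRESSORS

Fix a batch, and let $\hat{\boldsymbol\mu},\hat{\boldsymbol\Sigma}$ be the empirical mean and covariance of its $nq$ vectors $\mathbf x_{ij}$. The following procedure improves an affine hypothesis $h$.

> **Procedure** Step$(h)$
> 1. Let $u(\mathbf x,y):=y-h(\mathbf x)$ and $Q(p):=\min\{t:\hat{\mathbb E}[1\{u\le t\}]\ge p\}$.
> 2. Set $\hat b:=Q(1/2)$, $\ \hat\omega:=Q(\Phi(1))-\hat b$, and $\mathbf g:=\hat{\mathbb E}[1\{u>\hat b\}(\mathbf x-\hat{\boldsymbol\mu})]$.
> 3. Return $(h^+,\hat\omega)$, where $h^+(\mathbf x):=h(\mathbf x)+\hat b+\sqrt{2\pi}\,\hat\omega\,\mathbf g^{\mathsf T}\hat{\boldsymbol\Sigma}^{-1}(\mathbf x-\hat{\boldsymbol\mu})$.

The function $t\mapsto\hat{\mathbb E}[1\{u\le t\}]$ need not be monotone. It is, however, a right-continuous step function with limits $0$ and $1$. So $Q(p)$ exists for $p\in(0,1)$ and is found by sorting.

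> **Algorithm 1:** Exact learner for $\sigma=0$
> 1. Form one batch with $n=\lfloor m/2\rfloor$. Let $h_0$ be the constant $y_1$, and let $T:=\lceil2\log_{10}(10(d+1)q/\delta)\rceil$.
> 2. Apply Step $T$ times, always on this batch, to obtain $h_1,\dots,h_T$.
> 3. In each bag $i\le d+1$, select the instance minimizing $|y_i-h_T(\mathbf x_{ij})|$.
> 4. Output the affine function that maps each selected instance to its bag-label.

Let $\omega(h)$ be the standard deviation of $y-h(\mathbf x)$ for a correctly matched pair. Then

$$
\sigma^2\le\omega(h)^2\le\sigma^2+\|f-h\|_{\mathcal D}^2,\qquad\omega(h_0)=1. \tag{4}
$$

**Lemma 3.1.** *For any $\sigma\ge0$, the following holds with probability at least $1-\delta/5$. We have $\|\hat{\boldsymbol\mu}\|,\|\hat{\boldsymbol\Sigma}-\mathbf I\|\le C\gamma/q$, and for all affine $h$ simultaneously the output of Step$(h)$ satisfies*

$$
\max\big\{\|f-h^+\|_{\mathcal D},\ |\hat\omega-\omega(h)|\big\}\le C\gamma\,\omega(h)\le\omega(h)/10 .
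$$

We first deduce the theorem, and prove the lemma in Section 3.1.

*Proof (of Theorem 1.1).* Lemma 3.1 and (4) give $\|f-h_T\|_{\mathcal D}\le10^{-T}\le\delta^2/(100N^2)$, where $N:=(d+1)q$.

Consider the $N$ instances in the first $d+1$ bags. For a decoy, $y_i-f(\mathbf x_{ij})\sim N(0,2)$. So with probability at least $1-\delta/4$, every decoy has $|y_i-f(\mathbf x_{ij})|>\delta/(4N)$. Markov's inequality, applied to $\sum\|\bar{\mathbf x}_{ij}\|^2$, shows that with probability at least $1-\delta/4$ every instance has $\|\bar{\mathbf x}_{ij}\|\le2N/\sqrt\delta$.

On these events $|f(\mathbf x_{ij})-h_T(\mathbf x_{ij})|<\delta/(8N)$ for all $N$ instances. Line 3 therefore selects the primary instances. They are almost surely affinely independent, so the output is $f$.

Computing $\hat{\boldsymbol\Sigma}^{-1}$ takes $O(mqd^2)$ operations, and each of the $T$ calls to Step takes $O(mq(d+\log(mq)))$. □

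### 3.1 PROOF OF LEMMA 3.1

The bounds on $\hat{\boldsymbol\mu}$ and $\hat{\boldsymbol\Sigma}$ hold with probability $1-\delta/10$, because $\sqrt{k/(nq)}=\gamma/q$. We claim that with probability $1-\delta/10$,

$$
\sup_H\big\|\hat{\mathbb E}[1_H\bar{\mathbf x}]-\mathbb E[1_H\bar{\mathbf x}]\big\|\le C\gamma, \tag{5}
$$

where $H$ ranges over halfspaces in the space of pairs $(\mathbf x,y)$.

Fix a unit vector $\mathbf a\in\mathbb R^{d+1}$. Let $Z_{\mathbf a}$ be the supremum over $H$ of the absolute value of (3) for $F=1_H\,\mathbf a^{\mathsf T}\bar{\mathbf x}$. We bound its $L^p$ norm for $p=10k$, treating the two sums in (3) separately.

In the first sum, Jensen's inequality lets us replace $\mathbb E[F]$ by the value of $F$ at an independent matched pair. Both sums then consist of differences whose two terms can be swapped, separately for each difference, without changing the joint law. So we may multiply the differences by iid signs. Now use the triangle inequality and apply Lemma 2.1 conditionally on the data:

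$$
\|Z_{\mathbf a}\|_{L^p}\le\frac{C\sqrt p}{n}\Big\|\Big(\sum_{i,j}(\mathbf a^{\mathsf T}\bar{\mathbf x}_{ij})^2\Big)^{1/2}\Big\|_{L^p}\le\frac{C\sqrt{p(nq+p)}}{n}\le C\gamma .
$$

The middle inequality is the moment bound for the norm of a Gaussian vector in $\mathbb R^{nq}$. By Markov's inequality, $Z_{\mathbf a}\le eC\gamma$ except with probability $e^{-10k}$. A union bound over a net of size $9^{d+1}$ proves (5).

The rest of the argument is deterministic. Write $f-h=b+\boldsymbol\Delta^{\mathsf T}\mathbf x$ and $\omega=\omega(h)$. For a matched pair, $u\sim N(b,\omega^2)$ with $\omega^2=\|\boldsymbol\Delta\|^2+\sigma^2$. The sets $\{u\le t\}$ and $\{u>t\}$ are halfspaces, so the first coordinate of (5) gives

$$
\sup_t\big|\hat{\mathbb E}[1\{u\le t\}]-\Pr[u\le t]\big|\le C\gamma .
$$

If $\omega=0$, both quantiles equal $b$, so $\hat\omega=0$ and $h^+=f$. Otherwise $(Q(p)-b)/\omega$ lies between $\Phi^{-1}(p-C\gamma)$ and $\Phi^{-1}(p+C\gamma)$ for $p\in\{1/2,\Phi(1)\}$. Hence

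$$
\hat b=b+O(\gamma\omega),\qquad\hat\omega=\omega+O(\gamma\omega).
$$

Since $\mathbb E[\mathbf x\mid u]=\boldsymbol\Delta(u-b)/\omega^2$, we have $\mathbb E[1\{u>t\}\mathbf x]=\varphi((t-b)/\omega)\boldsymbol\Delta/\omega$ for every $t$. Take $t=\hat b$, and use (5), $\|\hat{\boldsymbol\mu}\|\le C\gamma$ and $\|\boldsymbol\Delta\|\le\omega$. This gives

$$
\Big\|\mathbf g-\frac{\boldsymbol\Delta}{\sqrt{2\pi}\,\omega}\Big\|\le C\gamma .
$$

So $\hat{\boldsymbol\Delta}:=\sqrt{2\pi}\,\hat\omega\,\hat{\boldsymbol\Sigma}^{-1}\mathbf g$ is within $C\gamma\omega$ of $\boldsymbol\Delta$. Therefore

$$
f-h^+=(b-\hat b+\hat{\boldsymbol\Delta}^{\mathsf T}\hat{\boldsymbol\mu})+(\boldsymbol\Delta-\hat{\boldsymbol\Delta})^{\mathsf T}\mathbf x
$$

has norm at most $C\gamma\omega$. □

## 4 PROOF OF THEOREM 1.2

> **Algorithm 2:** Learner for unknown $\sigma>0$
> 1. Form four batches with $n=\lfloor m/8\rfloor$. On the first, start from the constant $h_0=y_1$ and compute $(h_{i+1},\hat\omega_i):=\text{Step}(h_i)$ for $i=0,1,\dots$. Stop at the first $i\ge1$ with $\hat\omega_i>\hat\omega_{i-1}/2$.
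> 2. Set $h:=h_{i+1}$, $\tau:=\hat\omega_i$ and $\hat\eta:=\tau/\hat\omega_0$. If $\hat\eta\ge1/10$, output $h$.
> 3. Let $\mathbf v$ be the gradient of $h$. For the rest of the algorithm, fix
> $$t(\mathbf x):=\frac{\mathbf v^{\mathsf T}(\mathbf x-\hat{\boldsymbol\mu})}{(\mathbf v^{\mathsf T}\hat{\boldsymbol\Sigma}\mathbf v)^{1/2}},\qquad L:=\min\Big\{\frac1{\hat\eta},\sqrt{\log(e+q\hat\eta)}\Big\}.$$
> 4. For $\ell=1,\sqrt L,L$ in turn, replace $h$ by Refine$(h,\ell)$, using a new batch each time. Output $h$.

> **Procedure** Refine$(h,\ell)$
> 1. Let $u:=(y-h(\mathbf x))/\tau$, $\ w:=\ell^{-1}e^{t(\mathbf x)^2/2}\,1\{|t(\mathbf x)|\le\ell\}$, and $W:=w\,e^{-u^2/2}$.
> 2. Compute $\hat{\boldsymbol\beta}:=\hat{\mathbb E}[W\bar{\mathbf x}\bar{\mathbf x}^{\mathsf T}]^{-1}\hat{\mathbb E}[Wu\bar{\mathbf x}]$ and $\hat\nu:=\hat{\mathbb E}[Wu(u-\hat{\boldsymbol\beta}^{\mathsf T}\bar{\mathbf x})]/\hat{\mathbb E}[W]$.
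> 3. Return $h^+(\mathbf x):=h(\mathbf x)+\tau\hat{\boldsymbol\beta}^{\mathsf T}\bar{\mathbf x}/(1-\hat\nu)$.

Throughout this section we condition on a first batch for which Lemma 3.1 holds.

**Lines 1 and 2.** Put $\omega_i:=\omega(h_i)$, so that $\hat\omega_i\in[0.9\omega_i,1.1\omega_i]$. Before the loop stops we have $0.9\sigma\le\hat\omega_i\le1.1\cdot2^{-i}$. It therefore stops after $O(\log(2/\sigma))$ rounds.

At the stopping index, $\omega_{i-1}\le2.5\,\omega_i$. By (4) and Lemma 3.1,

$$
\omega_i^2\le\sigma^2+\omega_{i-1}^2/100\le\sigma^2+\omega_i^2/16 .
$$

Thus $\sigma\le\omega_i\le1.04\sigma$, and in line 2

$$
\tau\in[0.9\sigma,1.15\sigma],\qquad\hat\eta\in[0.8\sigma,1.3\sigma],\qquad\|f-h\|_{\mathcal D}\le C\gamma\sigma\le\sigma/2. \tag{6}
$$

If $\hat\eta\ge1/10$, then $\kappa\ge q\sigma^2\ge q/169$, and (6) already proves the theorem. From now on assume $\hat\eta<1/10$. Then

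$$
\sigma\le1/8,\qquad L\ge1,\qquad L\sigma\le5/4,\qquad L^2\le2q. \tag{7}
$$

**Coordinates.** Let $x^{\parallel}$ be the coordinate of $\mathbf x$ along $\mathbf v$, and let $\mathbf x^\perp\in\mathbb R^{d-1}$ be the orthogonal part. By Lemma 3.1,

$$
t=\alpha_0+\alpha_1x^\parallel,\qquad|\alpha_0|,\ |\alpha_1-1|\le1/(10q). \tag{8}
$$

For $1\le\ell\le L$ put $\tilde{\mathbf x}:=(1,t/\ell,\mathbf x^\perp)$. For an affine function $g=\boldsymbol\theta^{\mathsf T}\tilde{\mathbf x}$, define $|g|_\ell:=\|\boldsymbol\theta\|$. By (8) and this definition,

$$
\tfrac12\|g\|_{\mathcal D}\le|g|_1\le2\|g\|_{\mathcal D},\qquad|g|_\ell\le|g|_{\ell'}\le\frac{\ell'}{\ell}|g|_\ell\quad\text{for }\ell\le\ell'. \tag{9}
$$

**Lemma 4.1.** *Let $1\le\ell\le L$ and $\kappa_\ell:=1+q\sigma/\ell$. Fix an affine $h$ with $|f-h|_\ell\le\sigma$. With probability at least $1-\delta/10$ over a new batch, the output of Refine$(h,\ell)$ satisfies*

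$$
|f-h^+|_\ell\le C\sigma\sqrt{\kappa_\ell k/n}.
$$

The lemma is proved in Section 4.1.

*Proof (of Theorem 1.2).* By (6) and (9), the hypothesis of Lemma 4.1 holds for $\ell=1$. By (7), the bound in its conclusion is at most

$$
C\gamma\sigma\sqrt{1/q+\sigma}\le C\gamma\sigma/\sqrt L\le\sigma/\sqrt L .
$$

The next value of $\ell$ is larger by a factor $\sqrt L$, so (9) shows that the hypothesis holds again. After the third call,

$$
\|f-h\|_{\mathcal D}^2\le4|f-h|_L^2\le C\sigma^2\kappa_Lk/n .
$$

Finally, by (6),

$$
\kappa_L=1+\max\Big\{q\sigma\hat\eta,\ \frac{q\sigma}{\sqrt{\log(e+q\hat\eta)}}\Big\}\le C\kappa .
$$

The total failure probability is at most $\delta/5+3\delta/10<\delta$. Each call to Refine takes $O(mqd^2)$ operations. □

### 4.1 PROOF OF LEMMA 4.1

The function $\hat{\boldsymbol\beta}^{\mathsf T}\bar{\mathbf x}$ and the number $\hat\nu$ do not depend on the basis used for affine functions. So we analyze Refine with $\tilde{\mathbf x}$ in place of $\bar{\mathbf x}$.

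Let $\rho$ be the law of $(1,U,\mathbf G)$, where $U$ is uniform on $[-1,1]$ and $\mathbf G\sim N(\mathbf 0,\mathbf I_{d-1})$ is independent of $U$. By (8) and $\ell^2\le2q$, the density of $t$ on $[-\ell,\ell]$ is within constant factors of $e^{-t^2/2}$. Therefore, for every $\Psi\ge0$,

$$
c\,\mathbb E_\rho[\Psi]\le\mathbb E[w\,\Psi(\tilde{\mathbf x})]\le C\,\mathbb E_\rho[\Psi]. \tag{10}
$$

The choice of $L$ also gives

$$
0\le w\le\sqrt{e+q\hat\eta}\,/\ell\le C\kappa_\ell,\qquad\kappa_\ell\le2q. \tag{11}
$$

**Step 1: with exact expectations, the update returns $f$.** Write $(f-h)/\tau=\boldsymbol\theta^{\mathsf T}\tilde{\mathbf x}$, so that $\|\boldsymbol\theta\|\le2$. Put

$$
\nu:=\frac{\sigma^2}{\sigma^2+\tau^2}\le\frac23,\qquad\boldsymbol\beta:=(1-\nu)\boldsymbol\theta,\qquad\mathbf A:=\mathbb E[W\tilde{\mathbf x}\tilde{\mathbf x}^{\mathsf T}].
$$

For a matched pair, $u\sim N(\boldsymbol\theta^{\mathsf T}\tilde{\mathbf x},\sigma^2/\tau^2)$ given $\mathbf x$. By (2),

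$$
\mathbb E[e^{-u^2/2}\mid\mathbf x]=\sqrt{1-\nu}\;e^{-(1-\nu)(\boldsymbol\theta^{\mathsf T}\tilde{\mathbf x})^2/2},
$$

and the conditional law of $u$ reweighted by $e^{-u^2/2}$ is $N(\boldsymbol\beta^{\mathsf T}\tilde{\mathbf x},\nu)$. It follows that

$$
\mathbb E[Wu\tilde{\mathbf x}]=\mathbf A\boldsymbol\beta,\qquad\mathbb E[Wu(u-\boldsymbol\beta^{\mathsf T}\tilde{\mathbf x})]=\nu\,\mathbb E[W]. \tag{12}
$$

We also need $c\mathbf I\preceq\mathbf A\preceq C\mathbf I$. The upper bound is immediate from (10). For the lower bound, fix a unit vector $\mathbf a$. Under $\rho$, the variable $\mathbf a^{\mathsf T}\tilde{\mathbf x}$ has second moment at least $1/3$ and fourth moment at most $C$. The Paley–Zygmund inequality gives $\rho((\mathbf a^{\mathsf T}\tilde{\mathbf x})^2\ge1/6)\ge c_1$ for an absolute $c_1>0$. Markov's inequality gives $\rho((\boldsymbol\theta^{\mathsf T}\tilde{\mathbf x})^2>8/c_1)\le c_1/2$. Restricting to the first event minus the second and using (10), we get $\mathbf a^{\mathsf T}\mathbf A\mathbf a\ge c$. In particular, the diagonal entry $\mathbb E[W]$ is at least $c$.

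**Step 2: decoys receive little weight.** We first compare $h$ with $t$. By (6), $\|\mathbf r^\perp\|\le\|\mathbf r-\mathbf v\|\le\sigma<\|\mathbf r\|$. Hence $r^\parallel>0$, and $\|\mathbf r\|^2=1-\sigma^2$ gives $1-2\sigma^2\le r^\parallel\le1$. Now (7) and (8) yield

$$
|h-t|_\ell\le\sigma+|f-t|_\ell\le C\big(\sigma+1/q+\ell(\sigma^2+1/q)\big)\le C/\ell. \tag{13}
$$

Let $y\sim N(0,1)$ be independent of $\mathbf x$, as it is for a decoy. When $|t(\mathbf x)|\le\ell$ we have

$$
\frac{h^2}{1+\tau^2}\ge t^2-\tau^2\ell^2-2\ell|h-t| ,
$$

and $\tau\ell\le C$. So (2) gives, for every $\mathbf x$,

$$
w\,\mathbb E_y[e^{-u^2/2}]\le w\,\tau\exp\Big(-\frac{h^2}{2(1+\tau^2)}\Big)\le\frac{C\sigma}{\ell}\,e^{\ell|h-t|}. \tag{14}
$$

**Step 3: concentration.** Let $\mathbf z:=(\tilde{\mathbf x},u)$ and $\zeta:=\sqrt{\kappa_\ell k/n}\le2\gamma$. We show that with probability $1-\delta/10$,

$$
\big\|\hat{\mathbb E}[W\mathbf z\mathbf z^{\mathsf T}]-\mathbb E[W\mathbf z\mathbf z^{\mathsf T}]\big\|\le C\zeta. \tag{15}
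$$

Fix a unit vector $(\mathbf a,a')\in\mathbb R^{d+2}$, and put

$$
F:=W(\mathbf a^{\mathsf T}\tilde{\mathbf x}+a'u)^2,\qquad Y:=1+(\mathbf a^{\mathsf T}\tilde{\mathbf x})^2,\qquad\lambda:=\zeta/\kappa_\ell .
$$

Then $0\le F\le Cw\,e^{-u^2/4}Y$. By (11), $\lambda F\le C\gamma Y\le Y/40$. Hence

$$
F^2e^{\lambda F}\le Cw^2e^{-u^2/2}e^{Y/20}. \tag{16}
$$

Under $\rho$ we have $Y\le5+2G^2$ for a centered Gaussian $G$ of variance at most $1$. Thus $\mathbb E_\rho[e^{Y/10}]\le C$. Also $\mathbb E_\rho[e^{2\ell|h-t|}]\le C$, by (13).

For a fixed label $y$, define $V(y):=q\,\mathbb E_{\mathbf x\sim\mathcal D}[F(\mathbf x,y)^2e^{\lambda F(\mathbf x,y)}]$. In (16), bound one factor $w$ by (11), drop $e^{-u^2/2}$, and apply (10). This gives

$$
\mathbb E[F^2e^{\lambda F}]\le C\kappa_\ell,\qquad\sup_yV(y)\le Cq\kappa_\ell. \tag{17}
$$

Using (14) instead, followed by (10) and Cauchy–Schwarz, gives

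$$
\mathbb E_y[V(y)]\le\frac{Cq\sigma}{\ell}\,\mathbb E_\rho\big[e^{\ell|h-t|}e^{Y/20}\big]\le C\kappa_\ell. \tag{18}
$$

If $X,X'\ge0$ are iid, then $|X-X'|\le\max(X,X')$. Together with $\cosh z\le1+z^2e^{|z|}/2$, this implies

$$
\mathbb E\,e^{\pm\lambda(X-X')}\le1+\lambda^2\,\mathbb E[X^2e^{\lambda X}]. \tag{19}
$$

By Jensen's inequality, the same bound holds with $\mathbb EX$ in place of $X'$.

Let $P_i$ and $D_i$ be the contributions of index $i$ to the first and second sums in (3), without the factor $1/n$. Note that $\lambda^2\kappa_\ell=k/n$. By (17) and (19),

$$
\mathbb E\,e^{\pm\lambda P_i}\le e^{Ck/n}.
$$

Given $y_i$, the $q-1$ differences in $D_i$ are independent. So (19) gives $\mathbb E[e^{\pm\lambda D_i}\mid y_i]\le e^{\lambda^2V(y_i)}$. By (17), this exponent is at most $C\gamma^2\le1$. Hence, by (18),

$$
\mathbb E\,e^{\pm\lambda D_i}\le1+2\lambda^2\,\mathbb E_y[V(y)]\le e^{Ck/n}.
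$$

Different indices $i$ are independent. Chernoff's bound now shows that, for a large enough constant $C'$, both $|\sum_iP_i|$ and $|\sum_iD_i|$ are at most $C'k/\lambda=C'n\zeta$, except with probability $e^{-10k}$. A union bound over a net of size $9^{d+2}$ proves (15).

**Step 4: conclusion.** Every average in Refine is determined by the matrix in (15). Since $\mathbf A\succeq c\mathbf I$ and $\zeta$ is small, $\hat{\mathbb E}[W\tilde{\mathbf x}\tilde{\mathbf x}^{\mathsf T}]$ has an inverse of norm at most $C$. The first identity in (12) then gives $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|\le C\zeta$. The second, with $\mathbb E[W]\ge c$, gives $|\hat\nu-\nu|\le C\zeta$. As $1-\nu\ge1/3$,

$$
|f-h^+|_\ell=\tau\Big\|\frac{\boldsymbol\beta}{1-\nu}-\frac{\hat{\boldsymbol\beta}}{1-\hat\nu}\Big\|\le C\sigma\zeta.\qquad\square
$$

## 5 PROOF OF THEOREM 1.3

Let $R^2:=1-\sigma^2$. Let $p_{\mathbf r}$ be the density of a labeled bag when the target is $\mathbf r^{\mathsf T}\mathbf x$.

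**Lemma 5.1.** *If $\|\mathbf r\|=R$ and $\mathbf a\perp\mathbf r$ is a unit vector, then*

$$
\mathbb E\big[(\mathbf a^{\mathsf T}\nabla_{\mathbf r}\log p_{\mathbf r})^2\big]\le I:=\frac{C}{\sigma^2\kappa}.
$$

The lemma is proved in Section 5.1.

*Proof (of Theorem 1.3).* Two points $\mathbf r,\mathbf r'$ on the sphere of radius $R$ are joined by an arc of length at most $\frac\pi2\|\mathbf r-\mathbf r'\|$. By Lemma 5.1, $\sqrt{p_{\mathbf r}}$ moves at speed at most $\sqrt I/2$ in $L^2$ along this arc. Hence

$$
d_H^2:=\int(\sqrt{p_{\mathbf r}}-\sqrt{p_{\mathbf r'}})^2\le I\|\mathbf r-\mathbf r'\|^2 .
$$

Le Cam's inequality states that $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$ for any densities $p,p'$ [Tsybakov, 2009, Lemma 2.3]. So if $I\|\mathbf r-\mathbf r'\|^2\le1$, the two error probabilities of any test between $\mathbf r$ and $\mathbf r'$ from $m$ bags sum to at least

$$
\tfrac12(1-d_H^2/2)^{2m}\ge\tfrac12\exp\big(-2mI\|\mathbf r-\mathbf r'\|^2\big). \tag{20}
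$$

Projecting $h$ onto the homogeneous linear functions in $L^2(\mathcal D)$ does not increase its error. We may thus assume that $h(\mathbf x)=\hat{\mathbf r}^{\mathsf T}\mathbf x$, with error $\|\hat{\mathbf r}-\mathbf r\|^2$.

*The term $d$.* Let $a^2:=\min\{R^2/d,\ 1/(16mI)\}$. Draw $\boldsymbol\epsilon$ uniformly from $\{\pm1\}^{d-1}$ and take

$$
\mathbf r=\big(\sqrt{R^2-(d-1)a^2},\ a\boldsymbol\epsilon\big).
$$

For two sign vectors that differ in one place, (20) is at least $1/4$. So $\hat{\mathbf r}$ gets each sign wrong with probability at least $1/8$. The fraction of wrong signs is then at least $1/16$ with probability at least $1/16>\delta$. The same holds for some fixed $\boldsymbol\epsilon$. On this event the error is at least $a^2(d-1)/16$.

*The term $\log(1/\delta)$.* Let $a^2:=\min\{R^2,\ \log(1/\delta)/(16mI)\}$, and consider the two targets $(\sqrt{R^2-a^2},\pm a,0,\dots,0)$. Since $m\ge\log(1/\delta)$, the bound (20) applies, and it is at least $\sqrt\delta/2$. For one of the two targets, the error is therefore at least $a^2$ with probability at least $\sqrt\delta/4>\delta$.

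The larger of the two error bounds is at least $c\min\{R^2,k/(mI)\}$, as required. □

### 5.1 PROOF OF LEMMA 5.1

Put $u_j:=(y-\mathbf r^{\mathsf T}\mathbf x_j)/\sigma$, $K_j:=e^{-u_j^2/2}$ and $\pi_j:=K_j/\sum_iK_i$. Then $\pi_j$ is the posterior probability that $J=j$, and

$$
\mathbf a^{\mathsf T}\nabla_{\mathbf r}\log p_{\mathbf r}=\sigma^{-1}\sum_j\pi_ju_j\,\mathbf a^{\mathsf T}\mathbf x_j .
$$

Since $\mathbf a\perp\mathbf r$, the variables $\mathbf a^{\mathsf T}\mathbf x_j$ are iid standard Gaussians, independent of $(u_1,\dots,u_q)$. The second moment of the display is therefore

$$
\sigma^{-2}\,\mathbb E\sum_j\pi_j^2u_j^2=\sigma^{-2}\,\mathbb E[\pi_Ju_J^2].
$$

By symmetry take $J=1$. It suffices to prove

$$
\mathbb E[\pi_1u_1^2]\le C\min\Big\{1,\ \frac1{q\sigma^2},\ \frac{\sqrt{\log(e+q\sigma)}}{q\sigma}\Big\}, \tag{21}
$$

because this minimum is at most $3/\kappa$. The first bound follows from $\pi_1\le1$ and $\mathbb E[u_1^2]=1$. It also settles $q=1$, so let $q\ge2$.

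If $S$ is a sum of independent $[0,1]$-valued variables, then convexity of $x\mapsto z^x$ gives

$$
\mathbb E\frac1{1+S}=\int_0^1\mathbb E[z^S]\,dz\le\int_0^1e^{-(1-z)\mathbb ES}\,dz\le\frac1{\mathbb ES}. \tag{22}
$$

Condition on $y$. Then $u_1,\dots,u_q$ are independent, and $u_1\sim N(\sigma y,1-\sigma^2)$. For a decoy, (2) gives $M:=\mathbb E[K_j\mid y]=\sigma e^{-y^2/2}$. By Bayes' rule, the law of $K_1$ is the law of $K_j$ reweighted by $K_j/M$. Let $K'$ be an independent copy of $K_1$ given $y$. For $j\ge2$, Jensen's inequality yields

$$
\mathbb E\big[\min(1,K_j/K_1)\mid y,u_1\big]=M\,\mathbb E\Big[\frac1{\max(K_1,K')}\,\Big|\,y,u_1\Big]\ge\frac{M}{K_1+\mathbb E[K_1\mid y]}.
$$

We have $\pi_1\le1/(1+S)$ for $S:=\sum_{j\ge2}\min(1,K_j/K_1)$. Applying (22) given $(y,u_1)$, we get

$$
G(y):=\mathbb E[\pi_1u_1^2\mid y]\le\frac{\mathbb E[u_1^2K_1\mid y]+\mathbb E[u_1^2\mid y]\,\mathbb E[K_1\mid y]}{(q-1)\,\sigma e^{-y^2/2}} .
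$$

Both $K_1$ and $u_1^2K_1$ are at most $Ce^{-u_1^2/4}$. By (2), $\mathbb E[e^{-u_1^2/4}\mid y]\le e^{-\sigma^2y^2/6}$. The numerator is thus at most $C(1+\sigma^2y^2)e^{-\sigma^2y^2/6}$, and so

$$
\varphi(y)G(y)\le\frac{C}{q\sigma}\,e^{-\sigma^2y^2/8}. \tag{23}
$$

Integrating (23) over $\mathbb R$ gives the second bound in (21).

For the third, let $y_0:=2\sqrt{\log(e+q\sigma)}$. By (23), the range $|y|\le y_0$ contributes at most $Cy_0/(q\sigma)$. Since $G(y)\le1+y^2$, the range $|y|>y_0$ contributes at most $Ce^{-y_0^2/4}\le C/(q\sigma)$. □

## 6 PROOF OF THEOREM 1.4

A uniform unit vector can be written as $\mathbf O\boldsymbol\epsilon/\sqrt d$, where $\mathbf O$ is a uniformly random orthogonal matrix and $\boldsymbol\epsilon$ is uniform in $\{\pm1\}^d$. Condition on $\mathbf O$ and rotate both the data and the estimator. This preserves degrees, so we may assume $\mathbf r=\boldsymbol\epsilon/\sqrt d$.

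Put $\lambda:=m/(qd)$, so that $1/d\le\lambda\le cD^{-12}$. By symmetry among the coordinates, it suffices to show that $\mathbb E(g-\epsilon_1)^2\ge1-C\lambda$ for every scalar $g$ of the form in the theorem.

The label vector $\mathbf y$ is standard Gaussian. It is independent of $\boldsymbol\epsilon$ and of the set $P\subseteq[m]\times[q]$ of primary positions. We will construct a random variable $U$ such that

$$
\mathbb E[gU\mid\mathbf y]=\mathbb E[g\epsilon_1\mid\mathbf y]\ \text{ for all such }g,\qquad\mathbb E[U^2]\le C\lambda. \tag{24}
$$

This is enough, since then $\mathbb E[(g-\epsilon_1)^2\mid\mathbf y]=\mathbb E[(g-U)^2\mid\mathbf y]+1-\mathbb E[U^2\mid\mathbf y]$.

**Notation.** Let $\mathrm{He}_j$ be the monic Hermite polynomials. An index $\alpha$ assigns a vector $\alpha_{ij}\in\mathbb N^d$ to each position $(i,j)\in[m]\times[q]$. We consider only indices whose entries have sum $|\alpha|\le D$. Let $S(\alpha):=\{(i,j):\alpha_{ij}\ne0\}$. For $A\subseteq S(\alpha)$, let $\alpha_A$ agree with $\alpha$ on $A$ and vanish elsewhere. Define

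$$
H_\alpha:=\prod_{i,j,a}\mathrm{He}_{\alpha_{ij,a}}(x_{ij,a}),\qquad\boldsymbol\epsilon^\alpha:=\prod_{i,j,a}\epsilon_a^{\alpha_{ij,a}},\qquad Y_\alpha:=d^{-|\alpha|/2}\prod_{i,j}\mathrm{He}_{|\alpha_{ij}|}(y_i).
$$

The $H_\alpha$ span the polynomials of degree at most $D$.

For disjoint sets of positions $A,B$ with $|A|\le D$, let

$$
p(B\mid A):=\Pr[B\subseteq P\mid A\cap P=\emptyset].
$$

This quantity factorizes over bags. Since $D\le q/2$, we have $p(B\mid A)\le(2/q)^{|B|}$ and $\Pr[A\cap P=\emptyset]\ge1/2$.

**Construction of $U$.** Given $(\boldsymbol\epsilon,P,\mathbf y)$, all instances are independent. Decoys are standard Gaussian, and the primary instance of bag $i$ has law $N(y_i\mathbf r,\mathbf I-\mathbf r\mathbf r^{\mathsf T})$. For the latter,

$$
\mathbb E\,e^{\boldsymbol\theta^{\mathsf T}\mathbf x-\|\boldsymbol\theta\|^2/2}=e^{y_i\boldsymbol\theta^{\mathsf T}\mathbf r-(\boldsymbol\theta^{\mathsf T}\mathbf r)^2/2}.
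$$

Compare coefficients of $\boldsymbol\theta$. If $(i,j)\in S(\alpha)$ is primary, the factor of $H_\alpha$ at this position has conditional mean $\mathrm{He}_{|\alpha_{ij}|}(y_i)\prod_ar_a^{\alpha_{ij,a}}$. If it is a decoy, the conditional mean is zero. Hence, with $S=S(\alpha)$,

$$
\mathbb E[H_\alpha\epsilon_1\mid\mathbf y]=Y_\alpha\,p(S\mid\emptyset)\,\mathbb E[\epsilon_1\boldsymbol\epsilon^\alpha].
$$

Writing $\beta!$ for the product of the factorials of the entries of an index $\beta$, let

$$
\phi_\beta:=\frac{H_\beta\,1\{S(\beta)\cap P=\emptyset\}}{\beta!\,\Pr[S(\beta)\cap P=\emptyset]} .
$$

These variables involve only decoys. Given $\mathbf y$, they are therefore orthogonal, and $\mathbb E[\phi_\beta^2\mid\mathbf y]\le2$. Moreover, $\mathbb E[H_\alpha\phi_\beta\mid\mathbf y]$ vanishes unless $\beta=\alpha_A$ for some $A\subseteq S$. In that case it equals

$$
Y_{\alpha-\alpha_A}\;p(S\setminus A\mid A)\;\mathbb E[\boldsymbol\epsilon^{\alpha-\alpha_A}].
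$$

Define numbers $c_\alpha$ by requiring, for every $\alpha$,

$$
\sum_{A\subseteq S}c_{\alpha_A}\,p(S\setminus A\mid A)\,\mathbb E[\boldsymbol\epsilon^{\alpha-\alpha_A}]=p(S\mid\emptyset)\,\mathbb E[\epsilon_1\boldsymbol\epsilon^\alpha]. \tag{25}
$$

The term $A=S$ is $c_\alpha$, so this is a recursion on $|S|$ starting from $c_0=0$. Let $U:=\sum_\beta c_\beta Y_\beta\phi_\beta$. Since $Y_{\alpha_A}Y_{\alpha-\alpha_A}=Y_\alpha$, equation (25) gives the first part of (24). Orthogonality gives

$$
\mathbb E[U^2]\le2\sum_\alpha c_\alpha^2\,\mathbb E[Y_\alpha^2]. \tag{26}
$$

Associate with $\alpha$ the bipartite multigraph with $\sum_j\alpha_{ij,a}$ edges between bag $i$ and coordinate $a$, and delete its isolated vertices. Call $\alpha$ *good* if this graph is connected and coordinate $1$ is its unique coordinate of odd degree.

**Lemma 6.1.** *If $\alpha$ is not good, then $c_\alpha=0$. Moreover, $|c_\alpha|\le(2s/q)^s$ when $s=|S(\alpha)|\ge1$.*

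*Proof.* We use induction on $s$.

Suppose the parity condition fails for $\alpha$. Then the right side of (25) is zero. For each $A\subsetneq S$, either the parity condition fails for $\alpha_A$, or $\alpha-\alpha_A$ has a coordinate of odd degree. In both cases the term of $A$ vanishes, so $c_\alpha=0$.

Suppose the parity condition holds but the graph is disconnected. Write $\alpha=\alpha'+\alpha''$, where $\alpha'$ is the component of coordinate $1$. By induction, the only sets $A\subsetneq S$ that contribute to (25) are subsets of $S(\alpha')$. The indices $\alpha'$ and $\alpha''$ share no bag and no coordinate. So the sum of these terms, and also the right side of (25), equal the corresponding sides of (25) for $\alpha'$ multiplied by $p(S(\alpha'')\mid\emptyset)\,\mathbb E[\boldsymbol\epsilon^{\alpha''}]$. They cancel, and again $c_\alpha=0$.

Finally, (25) gives $|c_\alpha|\le(2/q)^sB_s$, where $B_s=1+\sum_{i=1}^{s-1}\binom siB_i$. This recursion counts the ordered partitions of an $s$-element set, so $B_s\le s^s$. □

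*Proof (of Theorem 1.4).* It remains to bound (26). Consider the good indices with $|\alpha|=K$ that use $b$ bags, $s$ positions, and $v$ coordinates other than coordinate $1$. Clearly $1\le b\le s\le K$. Connectivity gives $K\ge b+v$, and parity gives $K\ge2v+1$.

To specify such an index, choose the bags, the positions and the coordinates, and then assign a position and a coordinate to each of the $K$ edges. There are at most $m^b(Kq)^sd^vK^{2K}\le m^bq^sd^vK^{3K}$ choices.

Lemma 6.1 gives $c_\alpha^2\le(4K^2)^Kq^{-2s}$. The identity $\mathrm{He}_j(y)=\mathbb E(y+\mathrm iG)^j$, with $G\sim N(0,1)$, and Minkowski's inequality give $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$. By Hölder's inequality,

$$
\mathbb E[Y_\alpha^2]\le d^{-K}\,\mathbb E\big(|G|+\sqrt K\big)^{2K}\le(6K/d)^K .
$$

These indices therefore contribute to the sum in (26) at most

$$
(24K^6)^K\,m^bq^{-s}d^{v-K}\le(24K^6)^K\,\lambda^b\,d^{-(K-v-b)}\le(24K^6)^K\lambda^{K-v}\le(24K^6)^K\lambda^{(K+1)/2}.
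$$

For each $K$ there are at most $K^3\le3^K$ triples $(b,s,v)$. Choose the constant $c$ in the theorem so that $72D^6\sqrt\lambda\le1/2$. Then

$$
\mathbb E[U^2]\le2\lambda\sum_{K=1}^D72K^6\big(72K^6\sqrt\lambda\big)^{K-1}\le144\,\lambda\sum_{K\ge1}K^62^{1-K}\le C\lambda .
$$

This proves (24) and the theorem. □

## 7 CONCLUSIONS

Linear regressors can be recovered exactly and efficiently from $O(q(d+\log(1/\delta)))$ random Gaussian MIR bags, whatever the mean, the covariance and the target. From that sample size on, the minimax error under label noise is of the order of $\kappa$ times the supervised error, and an efficient algorithm attains it without knowing the noise level. It remains open whether the low-degree bound can be replaced by a reduction from a standard hardness assumption, and what the minimax error is for $m\ll qd$ at low noise. The logarithmic factor in $\kappa$ comes from the Gaussian tails, so finding its analogue for other feature distributions is another natural question.
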